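# Propagating Exact Regular Counting Constraints in Linear Time for Fixed Tame Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular counting constraint compares a variable $N$ with the value that a counter automaton (cDFA) computes on a sequence of $n$ variables. For a fixed cDFA, domain consistency is known to take $O(n)$ time for the *atmost* and *atleast* constraints. We extend this bound to the *exact* constraint for every fixed *tame* cDFA, that is, one whose attainable counter values always form a bounded number of arithmetic progressions with a fixed step. We prove that all definite cDFAs are tame, which covers counting the occurrences of any finite set of words. We also obtain worst-case bounds per domain change that hold under backtracking: $O(\log n)$ for all three constraints on a fixed definite cDFA, and $\sqrt n\log^{O(1)}n$ for *atmost* and *atleast* on every fixed cDFA. Finally, we show that tameness is undecidable.

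## 1 Introduction

Many rostering and sequencing rules prescribe how often a pattern occurs in a sequence of decisions. Automata give a uniform way of stating and propagating rules on sequences [3, 14], and an automaton with a counter can express such a prescription with a number of states that does not depend on the sequence length $n$.

Beldiceanu, Flener, Pearson, and Van Hentenryck [4] studied deterministic automata with one non-decreasing counter (cDFAs). For a state set $Q$ and an alphabet $\Sigma$, they achieve domain consistency in $O(n|\Sigma||Q|)$ time when the final counter value must be at most, or at least, a variable $N$. When it must equal $N$, their propagator is incomplete, and feasibility is NP-hard if the automaton and its binary increments are part of the input. They ask for which cDFAs the exact constraint has a domain-consistent propagator. For a fixed cDFA, dynamic programming over all counter values takes quadratic time. To our knowledge, linear time has been obtained only where these values have a special shape, such as intervals [10] or the zipper sets of the SeqBin constraint [8].

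We remove the need to know this shape. Call a cDFA *tame* if its attainable final counter values form a bounded number of arithmetic progressions with a fixed step, whatever the length and the domains. Our results are the following.

- For every fixed tame cDFA and any domain of $N$, domain consistency on the exact constraint takes $O(n)$ time (Theorem 2). This holds even when the sets of values attainable at individual states are arbitrary, so that the usual dynamic program cannot be compressed.
- Every cDFA whose state depends only on the last $k$ symbols is tame (Theorem 3). With increments at most $W$, exact propagation then takes $n|\Sigma||Q|(kW)^{O(1)}$ time, even if the automaton is part of the input (Theorem 4).
- For every fixed cDFA, the *atmost* and *atleast* constraints can be maintained in $\sqrt n\log^{O(1)}n$ worst-case time per removed or restored value. For a fixed cDFA of the preceding item, $O(\log n)$ time suffices, also for the exact constraint (Theorem 5).
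- Tameness is undecidable (Theorem 6).

Section 2 fixes the notation, Section 3 contains the propagators and the proofs, and Section 4 compares the results with earlier work.

## 2 Background

### 2.1 Counter Automata

A *cDFA* $\mathcal A$ has a finite state set $Q$, an alphabet $\Sigma$, a start state $q_0$, and a total transition function $\delta$. Each transition carries an integer increment in $[0,W]$, where $W\ge1$. As in [4], all states accept. We assume that all states are reachable. Reading a word $w$ from state $q$ leads to state $\delta(q,w)$ and increases the counter by $f_q(w)$. We write $f=f_{q_0}$.

### 2.2 Regular Counting Constraints

The *exact*, *atmost*, and *atleast* constraints on $N$ and $X=x_1\cdots x_n$ are $f(X)=N$, $f(X)\le N$, and $f(X)\ge N$. We take $\mathrm{dom}(N)\subseteq[0,nW]$. A value is *supported* if it occurs in a solution, and *domain consistency* is achieved by removing all other values.

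A *box* is a set of words $D=D_1\cdots D_n$ with $\emptyset\ne D_i\subseteq\Sigma$. The domains of $X$ form a box. We write $D[i\gets\ell]$ for the box with $D_i$ replaced by $\{\ell\}$, and $f(D)=\{f(w)\mid w\in D\}$. Sums and differences of sets are taken elementwise. Running times refer to a word RAM whose words can hold counter values and addresses. For a *fixed* cDFA, hidden constants may depend on the automaton.

### 2.3 Tame Automata

A *$p$-piece* of a finite set $S\subseteq\mathbb Z$ is a maximal arithmetic progression of step $p\ge1$ inside $S$. The number of $p$-pieces is
$$\pi_p(S)=|\{x\in S\mid x+p\notin S\}|.$$
Both $S\cup T$ and $S\cap T$ have at most $\pi_p(S)+\pi_p(T)$ pieces, and $S+T$ has at most $\pi_p(S)\pi_p(T)$. Also, $\pi_{2p}(S)\le2\pi_p(S)$. We store a set by the endpoints of its pieces.

**Definition.** A cDFA is *tame* if there are $p$ and $K$ such that $\pi_p(f(D))\le K$ for every box $D$, of any length.

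**Example 1.** Let $f(w)$ be the number of leading a's in $w$. Take $D_j=\{\mathrm a,\mathrm b\}$ for $j\in J$ and $D_j=\{\mathrm a\}$ otherwise. Then $f(D)=(J-1)\cup\{n\}$ for an arbitrary set $J$, so this cDFA is not tame. □

**Example 2.** Let $f(w)=|w|+|w|_{\mathrm a}+[w\in\mathrm a^*\mathrm c\mathrm b^*]$ over $\{\mathrm a,\mathrm b,\mathrm c\}$, where $|w|_{\mathrm a}$ counts the a's and the bracket is 1 or 0. A cDFA with three states computes $f$.

In any box, the values of $|w|_{\mathrm a}$ form an interval $[x,y]$. Each value strictly between $x$ and $y$ is attained by a word in which another symbol precedes an a. Hence $[x+1,y-1]\subseteq f(D)-n\subseteq[x,y+1]$, and the cDFA is tame.

Now take $D_j=\{\mathrm a,\mathrm b,\mathrm c\}$ for $j\in J$ and $D_j=\{\mathrm a,\mathrm b\}$ otherwise. The values attainable at the state for $\mathrm a^*\mathrm c\mathrm b^*$ form the arbitrary set $n+J$. So tameness does not make the sets at individual states small to store. □

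## 3 The Propagator

### 3.1 Feasibility and Filtering by Summaries

We overcome the difficulty in Example 2 by *adding* unattainable counter values to each state, provided no continuation of the input can detect them.

A *profile* is a family $F=(F_q)_{q\in Q}$ of finite sets of integers. For a word $v$, let
$$F\cdot v=\bigcup_{q\in Q}\bigl(F_q+f_q(v)\bigr).$$
Two profiles are *equivalent*, written $F\approx G$, if $F\cdot v=G\cdot v$ for all $v\in\Sigma^*$. A *test* is a pair $\tau=\langle E,b\rangle$ with $E\subseteq Q$ and $b\in\mathbb N^Q$. Its value on $F$ is
$$\tau(F)=\bigcup_{q\in E}(F_q+b_q).$$
The differences $f_q(v)-f_r(v)$ may be unbounded. Nevertheless, finitely many tests account for all continuations.

**Lemma 1.** *From any cDFA one can compute a finite set $\mathcal T$ of tests, whose sets $E$ cover $Q$, such that:*

1. *$F\approx G$ iff $\tau(F)=\tau(G)$ for all $\tau\in\mathcal T$.*
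2. *For every profile $F$, test $\tau\in\mathcal T$, and step $p$, some word $v$ satisfies $\pi_p(\tau(F))\le\pi_p(F\cdot v)$.*

*Proof.* Run $|Q|$ copies of $\mathcal A$ in parallel, one from each state. This gives a finite automaton whose transitions add vectors of $\mathbb N^Q$. By Parikh's theorem [12], the symbol-count vectors of a regular language form a computable finite union of linear sets. Apply this to the paths of the parallel automaton and take the linear image given by the increments. The set of vectors $(f_q(v))_{q\in Q}$, for $v\in\Sigma^*$, is thus a computable finite union of sets
$$b+\mathbb Nz_1+\dots+\mathbb Nz_h .$$

For each such set, put two states $q,r$ in the same class if $(z_j)_q=(z_j)_r$ for all $j$. For each class $E$, add $\tau_E=\langle E,b\rangle$ to $\mathcal T$. Suppose the vector of $v$ is $b+z$ with $z\in\mathbb Nz_1+\dots+\mathbb Nz_h$. Then $z$ has a single value $z_E$ on each class, and
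$$F\cdot v=\bigcup_E\bigl(\tau_E(F)+z_E\bigr).\tag{1}$$
Hence profiles with equal test values are equivalent.

For the remaining claims, fix one linear set and let $z=\sum_j\lambda^jz_j$. If $q$ and $r$ are in different classes, then $z_q-z_r$ is a non-zero polynomial in $\lambda$. So for a large integer $\lambda$ the numbers $z_E$ are distinct.

Given $F$, $G$, and $p$, choose $B$ such that all $\tau_E(F)$ and $\tau_E(G)$ lie in $[-B,B]$. Choose an integer $m>2B+p$ and a word $v$ with vector $b+mz$. For this word, the terms of (1) lie in the intervals $mz_E+[-B,B]$, which are more than $p$ apart. Therefore $F\cdot v=G\cdot v$ implies $\tau_E(F)=\tau_E(G)$ for each $E$. Moreover, $\pi_p(F\cdot v)=\sum_E\pi_p(\tau_E(F))$. □

Define the *closure* $F^*$ of a profile by
$$F^*_q=\bigcap_{\tau=\langle E,b\rangle\in\mathcal T,\ q\in E}\bigl(\tau(F)-b_q\bigr).\tag{2}$$
By construction, $F_q\subseteq F^*_q$ and $\tau(F^*)\subseteq\tau(F)$, so $F^*$ and $F$ have the same test values. Lemma 1 gives $F^*\approx F$. It also shows that equivalent profiles have the same closure.

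A *table* is a $Q\times Q$ matrix $M$ of finite sets of integers. Its rows $M[s]$ are profiles, and we apply equivalence and closure row by row. Tables are multiplied by
$$(MM')[s,t]=\bigcup_{r\in Q}\bigl(M[s,r]+M'[r,t]\bigr).$$
The table of a box $D$ is
$$M_D[s,t]=\{f_s(w)\mid w\in D,\ \delta(s,w)=t\},$$
and the *summary* of $D$ is $M_D^*$.

**Lemma 2.** *If $M\approx M_D$ and $M'\approx M_{D'}$, then $MM'\approx M_{DD'}$. In particular, $M^*_{DD'}=(M_D^*M_{D'}^*)^*$.*

*Proof.* For any box $C$, we have $M_C[s]\cdot v=f_s(Cv)$. Hence
$$
\begin{aligned}
(MM')[s]\cdot v&=\bigcup_r\bigl(M[s,r]+M'[r]\cdot v\bigr)
=\bigcup_r\bigl(M[s,r]+f_r(D'v)\bigr)\\
&=\bigcup_{w\in D'}M[s]\cdot(wv)=\bigcup_{w\in D'}f_s(Dwv)=M_{DD'}[s]\cdot v .
\end{aligned}
$$
The second claim follows because equivalent tables have the same closure. □

Although summaries contain unattainable values, they give exact feasibility and filtering conditions.

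**Theorem 1.** *Consider the exact constraint for any cDFA, with domains $D=D_1\cdots D_n$. Let $P_i$ and $S_i$ be the summaries of $D_1\cdots D_i$ and $D_i\cdots D_n$, where $P_0$ and $S_{n+1}$ summarise the empty word.*

1. *The supported values of $N$ form the set $\mathrm{dom}(N)\cap\bigcup_tP_n[q_0,t]$. The constraint is feasible iff this set is non-empty.*
2. *A value $\ell\in D_i$ is supported iff $\mathrm{dom}(N)$ meets $\bigcup_t(P_{i-1}M_{\{\ell\}}S_{i+1})[q_0,t]$.*

*Proof.* If $M\approx M_C$, then taking the empty word for $v$ gives $\bigcup_tM[q_0,t]=f(C)$. We have $P_n\approx M_D$, and $P_{i-1}M_{\{\ell\}}S_{i+1}\approx M_{D[i\gets\ell]}$ by Lemma 2. So the two unions are $f(D)$ and $f(D[i\gets\ell])$. □

The propagator computes
$$P_i=(P_{i-1}M_{D_i})^*\qquad\text{and}\qquad S_i=(M_{D_i}S_{i+1})^*$$
and then applies Theorem 1. One pass reaches the fixpoint, since removing unsupported values destroys no solution.

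### 3.2 Complexity

The propagator is correct for every cDFA and for every step $p$ used to store sets. Tameness is needed only for its running time.

**Theorem 2.** *For every fixed tame cDFA, domain consistency on the exact constraint can be achieved deterministically in $O(n)$ time and space, for arbitrary domains of $X$ and $N$.*

*Proof.* Let $p$ and $K$ witness tameness. Let $C$ be a box, and let the word $u$ lead from $q_0$ to a state $s$. For every word $v$, the set
$$M_C[s]\cdot v=f(uCv)-f(u)$$
has at most $K$ pieces, because $uCv$ is a box. By the second part of Lemma 1, so does every test value of $M_C[s]$. By (2), every entry of every summary therefore has at most $K|\mathcal T|$ pieces.

Each product and closure in the propagator thus consists of $O(1)$ operations on sets with $O(1)$ pieces. All the sets in Theorem 1 are obtained in $O(n)$ time.

As in [8], we test them against $\mathrm{dom}(N)$ with cumulative counts. Tabulate $\gamma(y)=\gamma(y-p)+[y\in\mathrm{dom}(N)]$ for $0\le y\le nW$, with $\gamma(y)=0$ for $y<0$. A piece from $x$ to $y$ meets $\mathrm{dom}(N)$ iff $\gamma(y)>\gamma(x-p)$. So each value of each $x_i$ is checked in constant time, and $N$ is filtered in $O(n)$ time. □

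### 3.3 Definite Automata

A cDFA is *$k$-definite*, for $k\ge1$, if $\delta(q,w)$ is independent of $q$ whenever $|w|=k$ [13]. It is *definite* if this holds for some $k$.

**Example 3.** The Aho–Corasick automaton [1] that counts the occurrences of a set of non-empty words of length at most $k$ is $k$-definite, with $W\le k$. Its sets $f(D)$ need not be intervals: for the word "toto", the box $\mathrm{to}\{\mathrm t,\mathrm o\}\mathrm{oto}$ gives $\{0,2\}$. The automaton that remembers the last $k$ symbols is also $k$-definite. It can count the windows of size $k+1$ that satisfy a given predicate. □

Throughout this subsection, $\mathcal A$ is $k$-definite and
$$c=(4k+1)W,\qquad R=c^5 .$$
The increment at position $j$ depends only on the symbols at positions $j-k,\dots,j$. So overwriting $m$ consecutive symbols changes $f$ by at most $(m+k)W$. The effects of overwriting several intervals add up if the intervals are separated by at least $k$ untouched positions. We also use the pigeonhole fact that any $g$ integers have a non-empty subfamily whose sum is divisible by $g$.

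**Lemma 3.** *Let $D$ be a box, $u\in D$, and $g\ge1$. If $f(u)\le\max f(D)-gc$, then there is $u'\in D$ such that $f(u')-f(u)$ is a multiple of $g$ in $[1,gc]$. If $f(u)\ge\min f(D)+gc$, then the same holds with $f(u)-f(u')$.*

*Proof.* Let $v\in D$ maximise $f$. Let $d_j\in[-W,W]$ be the increment of $v$ at position $j$ minus that of $u$. Scan the positions from left to right, and close a segment as soon as its sum of the $d_j$ exceeds $2kW$. A closed segment has more than $2k$ positions and sum at most $(2k+1)W$. If $h$ segments are closed, then
$$gc\le\sum_jd_j\le h(2k+1)W+2kW<(h+1)c,$$
so $h\ge g$.

Overwrite $u$ by $v$ on one closed segment, except on its last $k$ positions. Only increments inside the segment change. They become those of $v$, except possibly on its first $k$ and last $k$ positions. The effect on $f$ is thus within $2kW$ of the segment sum, and so lies in $[1,c]$.

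The effects of different segments add up. Among $g$ segments, overwrite a non-empty subfamily whose total effect is divisible by $g$. This proves the first claim. For the second, replace each increment $x$ by $W-x$. □

**Theorem 3.** *Let $D$ be a box for a $k$-definite cDFA, and let $\mu=\min f(D)$ and $\nu=\max f(D)$. There is $g\in[1,c]$ such that $f(D)$ contains every integer of $[\mu+R,\nu-R]$ that is congruent modulo $g$ to some element of $f(D)$. Consequently, every definite cDFA is tame.*

*Proof.* We may assume $\nu-\mu\ge2R$. Transform a minimising word into a maximising word by changing each differing position once. A step changes $f$ by at most $c$, so at least $2c^4$ steps increase $f$. Some $g\in[1,c]$ is therefore the increase in at least $2c^3$ steps. Since $3k+1\le c$, we can select $gc$ of these steps at positions that are congruent modulo $3k+1$.

For a selected step at position $j$, consider the window $[j-k,j+k]\cap[1,n]$. Call its contents before and after the step *low* and *high*. Both respect $D$. Changing low to high adds exactly $g$ to $f$, whatever the symbols outside the window. Distinct windows are separated by at least $k$ positions.

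Now let $u\in D$ and $y\in[\mu+R,\nu-R]$ with $y\equiv f(u)\pmod g$. We construct a word of value $y$ in three stages.

*Installing windows.* Writing the low contents into one window changes $f$ by at most $(3k+1)W\le c$, and these effects add up. Divide the windows into $c$ groups of $g$. In each group, choose a non-empty subfamily whose total effect on $u$ is divisible by $g$. Writing the low contents into all chosen windows gives a word $u'$ with $f(u')\equiv y\pmod g$. Between $c$ and $c^2$ windows are chosen.

*Approaching $y$.* Let $D'$ be the sub-box of $D$ in which the chosen windows are fixed to their low contents, so that $u'\in D'$. Writing these contents into extremal words of $D$ shows that $\min f(D')\le\mu+c^3$ and $\max f(D')\ge\nu-c^3$. As $R\ge c^3+c^2$, we get
$$\min f(D')+gc\le y\le\max f(D')-gc .$$
Apply Lemma 3 inside $D'$, downwards while $f(u')>y$ and upwards while $f(u')\le y-gc$. This ends with $y-gc<f(u')\le y$, and the residue modulo $g$ is unchanged.

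*Reaching $y$.* Change $(y-f(u'))/g<c$ of the chosen windows from low to high. The resulting word lies in $D$ and has value $y$.

Finally, let $p=c!$. If $x\in f(D)$ and $x+p\notin f(D)$, then $x<\mu+R$ or $x>\nu-R-p$. Hence $\pi_p(f(D))\le2R+p$. □

Theorem 2 now applies to all definite cDFAs. Its constant is large, but Theorem 3 also yields a direct propagator with a polynomial dependence on all parameters.

**Theorem 4.** *Given $k$ and a $k$-definite cDFA as part of the input, domain consistency on the exact constraint can be achieved in $O\bigl(n|\Sigma||Q|(kW)^{10}\bigr)$ time.*

*Proof.* Let $H=R+2c$. The *fringe* of a finite set consists of its elements within $H$ of its minimum or of its maximum. An element of $S+T$ within $H$ of the minimum is a sum of elements within $H$ of $\min S$ and of $\min T$. The corresponding statements hold for maxima and for unions. So the fringes of $S+T$ and $S\cup T$ can be computed from those of $S$ and $T$ in $O(H^2)$ time.

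Let $F_i(q)=M_{D_1\cdots D_i}[q_0,q]$ and $B_i(q)=f_q(D_i\cdots D_n)$. A forward and a backward pass over the transitions give these sets, and
$$f(D[i\gets\ell])=\bigcup_q\bigl(F_{i-1}(q)+f_q(\ell)+B_{i+1}(\delta(q,\ell))\bigr).$$
Hence $O(n|\Sigma||Q|)$ operations on fringes give the fringes of $f(D)=B_1(q_0)$ and of all the $f(D[i\gets\ell])$.

It remains to recover such a set $S$, with extremes $\mu$ and $\nu$, from its fringe. If $\nu-\mu\le2H$, then the fringe is $S$. Otherwise, let $\chi$ be the characteristic word of $S$ on $[\mu+R,\nu-R]$, indexed from 0. By Theorem 3 it has a period $g\le c$, and the fringe gives its first $2c$ letters. Find any period $g'\le c$ of this prefix. For each index $y$ with $y+g'$ in range, put $y'=y\bmod g$. Then
$$\chi(y)=\chi(y')=\chi(y'+g')=\chi(y+g').$$
So $g'$ is a period of $\chi$, and $S$ is the union of its fringe and at most $c$ known progressions of step $g'$.

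Cumulative counts of $\mathrm{dom}(N)$ for all steps up to $c$ take $O(cnW)$ time to build. With them, each set is recovered and tested in $O(H)$ time. □

### 3.4 Domain Changes and Backtracking

During search, most domains stay the same from one call to the next. An *update* removes or restores one value of a domain, keeping it non-empty. If $\mathrm{dom}(N)$ is given by its bounds, an update may instead move these bounds. A *query* detects failure or lists the unsupported values. Removing the listed values consists of ordinary updates. We assume nothing about the order of updates, so backtracking is covered.

**Theorem 5.** *The following deterministic worst-case bounds hold for a fixed cDFA, where $m$ is the number of values listed by a query.*

1. *Suppose the cDFA is definite and the constraint is exact, atmost, or atleast. After $O(n)$ set-up time, an update takes $O(\log n)$ time and a query takes $O((m+1)\log n)$ time.*
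2. *Suppose the constraint is atmost or atleast and the cDFA is arbitrary, or the constraint is exact, the cDFA is tame, and $N$ is restricted only by bounds. After $n\log^{O(1)}n$ set-up time, an update takes $\sqrt n\log^{O(1)}n$ time and a query takes $\sqrt n\log^{O(1)}n+O(m)$ time. Here the filtering of $N$ is returned as a bound or as $O(1)$ progressions.*

*Proof.* Call a pair $(i,\ell)$ with $\ell\in D_i$ an *item*.

(1) Build a balanced binary tree over the positions. Consider a node whose positions form the box $C$, and let $\Phi(C)$ be the table of the fringes of the entries of $M_C$. We claim that the items below this node give only $O(1)$ distinct tables $\Phi(C[i\gets\ell])$.

Let $u\in C$ attain $\mu=\min f(C)$. Suppose the entry $M_{C[i\gets\ell]}[s,t]$ is non-empty, as witnessed by a word $w$. Overwrite $u$ by $w$ at position $i$ and at the last $k$ positions, or everywhere if there are fewer than $k$. The resulting word leads from $s$ to $t$. Changing the start state affects at most $k$ increments, so the increase of this word from $s$ is at most $\mu+(3k+1)W$. For the same reason, every element of the entry is at least $\mu-kW$. So the minimum of the entry is within $c$ of $\mu$. Likewise, its maximum is within $c$ of $\max f(C)$. This leaves $O(1)$ possible fringes and proves the claim.

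The node stores $\Phi(C)$ and the list of its distinct item tables. The table of an item is determined by its table at one child and the table $\Phi$ of the other child. So the list is computed from the children in constant time. Each list element points to the elements of the children's lists that produce it, and at a leaf to the items themselves. An update of $X$ recomputes one path of the tree.

For each step $g\le c$ and each residue modulo $g$, keep the corresponding values of $\mathrm{dom}(N)$ in a balanced search tree. At the root, each list element determines the common set $f(D[i\gets\ell])$ of its items as $O(1)$ progressions, by the proof of Theorem 4. Its support is thus decided in $O(\log n)$ time. Following pointers from the unsupported elements lists each unsupported item once, in $O(\log n)$ time. The values excluded for $N$ form $O(1)$ progressions of step at most $c$, obtained from $\Phi(D)$, and are listed from the search trees.

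(2) We use range trees [5]. For fixed $d$, a range tree on $r$ points in $d$ dimensions is built in $O(r\log^dr)$ time. It lists the points in an orthogonal range in $O(\log^dr)$ time plus constant time per point.

Consider first the exact constraint. Divide the positions into $O(\sqrt n)$ blocks of length at most $\lceil\sqrt n\rceil$. For a block with box $C$, compute $M_C^*$ and all the $M^*_{C[i\gets\ell]}$ in $O(\sqrt n)$ time, as in Theorem 2.

Encode each item summary as a point. For each entry and each residue modulo $p$, reserve $K|\mathcal T|$ pairs of coordinates for the first and last elements of its pieces, and fill unused pairs with $(+\infty,-\infty)$. The dimension is constant. Store the points of each block in a range tree. An update of $X$ rebuilds one block.

A query computes, for every block, the summaries $P$ and $S$ of everything before and after it. This takes $O(\sqrt n)$ time in total and also gives $f(D)$. By Lemma 2, an item with summary $M$ is supported iff some entry $M[s,t]$ meets
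$$\mathrm{dom}(N)-P[q_0,s]-\bigcup_rS[t,r].$$
This set has $O(1)$ pieces and is the same for all items of the block. Two pieces meet iff they have the same residue and each begins no later than the other ends. Support therefore depends on $O(1)$ comparisons between a coordinate and a known number. These comparisons cut the space into $O(1)$ orthogonal ranges, and we list the points in the unsupported ones.

For the atmost constraint, replace each summary by the matrix of the minima of the entries of $M_C$, with $\min\emptyset=\infty$. For every cDFA, these matrices have constant size and compose by $(\min,+)$ products. An item is unsupported iff
$$P[q_0,s]+M[s,t]+\min_rS[t,r]>\max\mathrm{dom}(N)\quad\text{for all }s,t.$$
This is a single orthogonal range for $M$. The atleast constraint is symmetric. □

In the second case, holes that the exact propagator itself makes in $\mathrm{dom}(N)$ need not be recorded. They lie outside $f(D)$ and stay outside as the domains shrink.

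### 3.5 Undecidability of Tameness

Definiteness is a decidable sufficient condition for tameness. No decidable condition is both necessary and sufficient.

**Theorem 6.** *It is undecidable whether a given cDFA is tame, even if its increments are at most 3.*

*Proof.* Let $\mathcal U$ be a nondeterministic finite automaton with integer transition weights. Let $\mathcal U(\sigma)$ be the least weight of an accepting run on $\sigma$, or $\infty$ if there is none. Call $\mathcal U$ *universal* if $\mathcal U(\sigma)\le0$ for all non-empty $\sigma$. Universality is undecidable [9, 2]. We construct a cDFA that is tame iff $\mathcal U$ is universal.

Add an isolated initial and accepting state, so that the empty word has value 0. Add three separator symbols $\sharp,\oplus,\diamond$, each labelling a transition of weight 0 from every accepting state to every initial state. Let $\Gamma$ be the new alphabet, disjoint from $\{0,1\}$. The value of a word is now the sum of the values of the factors into which its separators cut it. So universality is preserved. Let $V\ge1$ bound the absolute values of the weights.

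A *cell* is a word $\sigma\,b\,e$ with $\sigma\in\Gamma$, $b\in\{0,1\}^{2V}$, and $e\in\{0,1\}$. Define two languages of cell sequences $\sigma_1b_1e_1\cdots\sigma_mb_me_m$.

- A sequence is in $L_1$ if it has an index $s$, its *cut*, with the following properties. We have $\sigma_s=\diamond$. For $j\le s$, we have $b_j=1^V0^V$ and $e_j=[\sigma_j=\oplus]$. For $j>s$, we have $b_j=0^V1^V$ and $e_j=0$.
- A sequence is in $L_2$ if there are indices $s<s'$ with $\sigma_s=\sigma_{s'}=\diamond$, and an accepting run on $\sigma_{s+1}\cdots\sigma_{s'}$ with weights $\omega_{s+1},\dots,\omega_{s'}$, such that the following holds. With $\omega_j=0$ for all other $j$, every $b_j$ contains at least $V+\omega_j$ ones, and $e_j\ge[\sigma_j=\oplus]$ for $j\le s'$.

The language $L=L_1\cup L_2$ is effectively regular. Let $h(w)$ be the number of ones in $w$.

*Claim 1. If $\mathcal U$ is universal, then $h(D\cap L)$ is a union of at most two intervals for every box $D$.*

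The language $L_2$ is closed under changing a 0 to a 1. Given $w,w'\in D\cap L_2$, change one at a time the zeros of $w$ at which $w'$ has a one. All the resulting words lie in $D\cap L_2$, and the last has at least $h(w')$ ones. So $h(D\cap L_2)$ is an interval, possibly empty.

If $D\cap L_1\ne\emptyset$, let $u$ be a word in it with the least cut $s$. Among the words with cut $s$, the cells vary independently and each has $V$ or $V+1$ ones. So these words contribute an interval.

Let $u'\in D\cap L_1$ have cut $s'>s$. For $s<j\le s'$, the words $u$ and $u'$ have complementary $b_j$, so $D$ allows every choice of these bits. In $u'$, set $\sigma_s=\diamond$, which $D$ allows because of $u$. Choose an accepting run of weight at most 0 on $\sigma_{s+1}\cdots\sigma_{s'}$. Giving each of these $b_j$ exactly $V+\omega_j$ ones yields a word of $D\cap L_2$ with at most $h(u')$ ones. Filling them with ones yields such a word with at least $h(u')$ ones. Hence $h(u')\in h(D\cap L_2)$, which proves the claim.

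*Claim 2. If $\mathcal U$ is not universal, then for all $p$ and $K$ some box $D$ has $\pi_p(h(D\cap L))>K$.*

Take a separator-free word $z$ with $\mathcal U(z)\ge1$, and let $r=(K+1)(p+1)$. Let $D$ leave all bits free and fix
$$\sigma_1\cdots\sigma_m=\diamond\,\bigl(\oplus^{p+1}(z\sharp)^r\diamond\bigr)^K .$$
The words of $D\cap L_1$ have the values $mV+j(p+1)$ for $0\le j\le K$. Every run in the definition of $L_2$ has weight at least $r$, so the words of $D\cap L_2$ have values at least $mV+r$. Each of the former $K+1$ values therefore ends a $p$-piece, which proves the claim.

We now pass from $L$ to a cDFA. Call a word *good* if it is $a_1a_1\cdots a_ja_j$ with $a_1\cdots a_j\in L$. Let $w^\circ$ consist of the symbols of $w$ at odd positions, and put
$$f(w)=|w|+2h(w^\circ)+[w\text{ is good}].$$
A cDFA computes $f$ by tracking the parity of the position and the state of a DFA for the good words. Good words have positive even length, so the increments lie in $[0,3]$.

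Suppose $\mathcal U$ is universal, and let $C$ be a box of length $n$. Its good words, if there are any, correspond to $D\cap L$ with $D_j=C_{2j-1}\cap C_{2j}$. By Claim 1, they contribute at most two 2-pieces to $f(C)$.

For the other words, note that the values $h(w^\circ)$ for $w\in C$ form an interval. If all even positions have singleton domains, then at most one word is good. Otherwise, every good word can be made not good without changing $w^\circ$. In both cases, the words that are not good miss at most one value of the interval, and so contribute at most two 2-pieces. Hence $\pi_2(f(C))\le4$.

Suppose $\mathcal U$ is not universal. Take $D$ from Claim 2 and let $C=D_1D_1D_2D_2\cdots$, of length $n$. The odd elements of $f(C)$ are exactly the numbers $n+1+2x$ with $x\in h(D\cap L)$. So $2\pi_p(f(C))\ge\pi_{2p}(f(C))>K$. As $p$ and $K$ are arbitrary, the cDFA is not tame. □

## 4 Conclusion

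For a fixed cDFA, the exact constraint can be propagated in the same asymptotic time as the two inequalities whenever the attainable counter values form boundedly many progressions with a fixed step.

### 4.1 Summary and Limitations

Two facts underlie this result and its application to pattern counting. Finitely many tests capture all continuations of a cDFA, so a simple set of final values yields composable summaries of constant size. For definite automata, that set is periodic away from its extremes, with a period and a margin polynomial in $k$ and $W$.

We do not claim that tameness is necessary for linear time, and Theorem 6 concerns tameness only. The constants are large, and we have not implemented the propagators.

### 4.2 Related Work

Regarding *scope*, the closest results are [4, 8, 10]. Martin and Pearson [10] give a convexity condition under which bounds reasoning achieves domain consistency for regular counting. Whenever bounds reasoning on $N$ is complete, every $f(D)$ is an interval, which is tameness with $p=K=1$. Katsirelos, Narodytska, and Walsh [8] treat SeqBin, which counts the violations of a binary constraint between neighbours, subject to a monotone binary side constraint. They show that the cost set at each vertex is a zipper (a progression of step 2) or an interval flanked by two zippers. This gives domain consistency in $O(nd^2)$ time for domain size $d$.

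Storing cost sets as progressions and testing them by cumulative counts comes from [8]. Theorem 2 needs no structure at individual states, and Theorem 3 allows windows of any size and arbitrary increments. The specialised propagators have much better constants, and [8] also enforces its side constraint.

Regarding *efficiency*, unrolling the counter into the state and applying [14] takes $O(n^2W|\Sigma||Q|)$ time. For a fixed cDFA, one could instead combine the tables $M_D$ by fast Fourier transforms along a balanced tree, as Tarlow et al. [15] do for cardinality models. That method does not need tameness, but it costs $O(n\log^2n)$ time and recomputes sets of linear size after a change. The CostRegular propagator [6] reasons on shortest and longest paths, and [4] shows that it is incomplete for exact counting. The propagators analysed in [4] take linear time per call, whereas Theorem 5 gives sublinear time per change.

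Regarding *technique*, profile equivalence is in the style of the Myhill–Nerode congruence, and the closure is the largest profile in its class. Theorem 3 is an analogue, for overlapping windows and varying domains, of Nathanson's theorem on iterated sumsets [11]. Balanced product trees are standard for dynamic word problems [7], as are square-root blocks in dynamic data structures. Theorem 5 uses them to list all unsupported values, in addition to maintaining the product.

### 4.3 Future Work

Does every fixed cDFA have a linear-time exact propagator? Is tameness decidable for strongly connected cDFAs? How far can the exponent 10 in Theorem 4 and the square root in Theorem 5 be reduced?
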